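# Approximability of Metric Directed Network Design for Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of connecting $n$ stops by a limited number of one-way links so that the sum of all travel times is minimal. Leib, Fritzler and Leithäuser gave a $2$-approximation for budgets of at least $2(n-1)$ links, although $n$ links already suffice to connect all stops. We study the range in between. If travel times obey the triangle inequality, symmetric or not, we obtain a constant-factor approximation for every budget, without exceeding the budget. Without the triangle inequality no factor is possible unless **P** = **NP**. Moreover, a single ring line, cut into loops through a single hub, approximates the whole Pareto frontier of construction and routing costs. Finally, we show that a network can be kept near-optimal by only adding links once the budget reaches $n+\Theta(\log n)$, and in general not earlier.

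## 1 Introduction

A transportation provider can rarely afford a direct link between every two stops. Choosing links under a budget so that the sum of all distances is minimal is the classical network design problem, shown to be **NP**-complete in [1]. For undirected graphs with equal construction costs, Wong [2] proved that a suitable shortest path tree is a $2$-approximation. Among spanning trees there is even an approximation scheme [3]. As no connected graph is cheaper than a tree, Wong's result covers every feasible budget.

With one-way links, the conflict between investment and travel time is sharper. In their study of multimodal transportation planning, Leib, Fritzler and Leithäuser [4, Lemma 3.5, Corollary 3.6] transfer Wong's result to directed graphs by joining two arborescences. This requires a budget of $2(n-1)$ edges, whereas a ring line connects $n$ stops with $n$ edges. Between these two budgets the optimal routing costs can change by a factor of order $n$, even if all edges have length $1$. We therefore ask: *how well can a directed network be designed with fewer than $2(n-1)$ edges?* To our knowledge this range has not been studied, apart from its endpoint $n$. That endpoint is the asymmetric traveling salesman problem (ATSP), for which constant factors were obtained in [5, 6, 7]. For $n-1+k$ edges and metric lengths, a direct adaptation of [4] gives the factor $2\lceil (n-1)/k\rceil$, which is constant only for $k=\Omega(n)$.

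Our methods come from vehicle routing. Cutting one tour into subtours goes back to [8, 9]. Concatenating partial tours of doubling length was introduced for minimum latency in [10], and it yields tours that are good for many objectives at once [11, 12]. The closest routing problem is multi-vehicle latency [13]. There a customer pays only for the way to its stop, whereas here it pays for the entire loop. Nested solutions for growing budgets have been studied for the $k$-median problem [14, 15].

We define the problem in Section 2. In Section 3 we show that the triangle inequality cannot be dropped, and that for every budget some network of loops through one hub is within a factor $2$ of the optimum. Section 4 contains the main result, a $(64\rho+2)$-approximation for every budget, where $\rho$ is the approximation factor for ATSP relative to its linear relaxation. For symmetric lengths the factor is $34$. We have not optimized these constants. In Section 5 we show that, if edges may never be removed as the budget grows, the unavoidable loss at $n-1+k$ edges is $n^{\Theta(1/k)}$, up to constant factors. Two auxiliary proofs are deferred to the Appendix.

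## 2 Model

We take the view of a provider who may open a link between any two stops. Each link uses one unit of the budget, and its travel time is the length of a fastest route in an underlying street network. Travel times then satisfy the triangle inequality, but they need not be symmetric.

Formally, let $G=(V,E)$ be the complete directed graph on $n\ge2$ nodes, with construction costs $w(e)=1$ and lengths $d:E\to\mathbb Z_{\ge0}$. We set $d(v,v)=0$ and call $d$ *metric* if $d(u,v)\le d(u,z)+d(z,v)$ for all $u,v,z$. Skipping nodes of a walk, called *shortcutting*, then never increases its length. A *network* is a set $E'\subset E$. We write $\operatorname{dist}_{E'}$ for the distances in $(V,E')$, and define the *routing costs* as
$$R(E'):=\sum_{u,v\in V}\operatorname{dist}_{E'}(u,v).$$
They are finite only if $E'$ is strongly connected, which requires at least $n$ edges. We therefore write the budget as $\beta=n-1+k$ and call $k\ge1$ the *surplus*. As [4] covers $k\ge n-1$, we consider the following case of the Directed Network Design Problem (DiNDP).

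> **(Metric DiNDP)**
>
> *Instance:* A complete directed graph $G=(V,E)$ with metric lengths $d$, and a surplus $k\in\{1,\dots,n-1\}$.
>
> *Task:* Find a network $E'$ with $|E'|\le n-1+k$ and $R(E')$ minimal.

The optimal value is denoted by $R_k^*$. An *$\alpha$-approximation* is a network with at most $n-1+k$ edges and routing costs at most $\alpha R^*_k$. A network is *Pareto optimal* if no other network improves one of $|E'|$ and $R(E')$ without worsening the other.

We will mostly work with round trips. Let $\operatorname{rt}_{E'}(u,v):=\operatorname{dist}_{E'}(u,v)+\operatorname{dist}_{E'}(v,u)$ and $\operatorname{rt}(u,v):=d(u,v)+d(v,u)$, and put $C(r):=\sum_v\operatorname{rt}(r,v)$. Then
$$\sum_{u,v}\operatorname{rt}_{E'}(u,v)=2R(E')\qquad\text{and}\qquad\sum_r C(r)=2R(E)\le 2R_k^*.\tag{1}$$
The recurring symbols are collected at the end of the paper.

## 3 Complexity Analysis

We begin with two observations that limit what can be expected.

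**Lemma 3.1.**

a) *For $k=1$, the $\alpha$-approximations for Metric DiNDP are exactly the $\alpha$-approximate ATSP tours.*

b) *Let $\varepsilon\in(0,1)$. If $d$ need not be metric, then it is **NP**-hard to decide whether the optimal routing costs are $0$, even if $G$ is complete, $w=1$ and $\beta\ge 2n-n^\varepsilon$.*

*Proof.* a) The strongly connected networks with $n$ edges are the Hamiltonian cycles. On such a cycle of length $\ell$, every round trip between distinct nodes has length $\ell$. Its routing costs are therefore $\binom n2\ell$.

b) Let $G_0$ be a directed graph on $h\ge3$ nodes and set $n:=h^{\lceil1/\varepsilon\rceil}$. Attach $n-h$ new nodes to one node of $G_0$, each by two opposite edges. These edges and those of $G_0$ get length $0$, and all other edges get length $1$. Set $\beta:=2n-h$.

A network has routing costs $0$ if and only if its edges of length $0$ strongly connect $V$. This requires all $2(n-h)$ attaching edges, and leaves at most $h$ edges to strongly connect $G_0$. Hence it is possible if and only if $G_0$ is Hamiltonian. ∎

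From now on $d$ is metric. Our solutions will have the following form.

**Definition 3.2 (Flower).** A *flower* with *hub* $r$ is a union $X$ of directed cycles through $r$, its *petals*, such that every other node lies on exactly one petal. If petal $j$ has length $\ell_j$ and contains $n_j$ nodes besides $r$, then $n_j$ is its *size*, and the *load* of $X$ is
$$\Phi(X):=\sum_j n_j\ell_j=\sum_v\operatorname{rt}_X(r,v).$$
By $\Phi_k(r)$ we denote the minimal load of a flower with hub $r$ and at most $k$ petals.

A flower with $p$ petals has $n-1+p$ edges, so it respects the budget if $p\le k$. Routing every pair through the hub shows
$$R(X)\le\sum_{u,v}\big(\operatorname{dist}_X(u,r)+\operatorname{dist}_X(r,v)\big)=n\,\Phi(X).\tag{2}$$

To compare flowers with arbitrary networks, we apply the two arborescences of [4] inside the given network. A small budget forces them to overlap, and the overlap provides the petals.

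**Lemma 3.3.** *Let $E'$ be strongly connected with $|E'|\le n-1+k$. Then $\Phi_k(r)\le\sum_v\operatorname{rt}_{E'}(r,v)$ for every $r\in V$.*

*Proof.* Let $A^+\subset E'$ be a spanning arborescence of shortest paths from $r$, and let $A^-\subset E'$ be a spanning anti-arborescence of shortest paths to $r$. Both have $n-1$ edges, so $Q:=A^+\cap A^-$ satisfies
$$|Q|\ge2(n-1)-|E'|\ge n-1-k.$$
The set $Q$ is acyclic, and each node has at most one entering and one leaving edge in it. No edge of $A^+$ enters $r$ and no edge of $A^-$ leaves $r$, so $Q$ avoids $r$. Thus $(V\setminus\{r\},Q)$ consists of $n-1-|Q|\le k$ disjoint directed paths, where single nodes count as paths.

Let $P$ be one of these paths, leading from $u$ to $u'$, and let $v$ be any node on it. As $P$ belongs to both $A^+$ and $A^-$,
$$\operatorname{rt}_{E'}(r,v)=\operatorname{dist}_{E'}(r,u)+d(P)+\operatorname{dist}_{E'}(u',r)\ge d(r,u)+d(P)+d(u',r).$$
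The right side is the length of the petal formed by $P$, $(r,u)$ and $(u',r)$. These petals form a flower, and summing over $v$ bounds its load as claimed. ∎

**Theorem 3.4.** *For every $k$ we have*
$$\sum_r\Phi_k(r)\le2R_k^*.\tag{3}$$
*In particular, some flower with at most $k$ petals is a $2$-approximation.*

*Proof.* Apply Lemma 3.3 to an optimal network, sum over $r$ and use (1). For the best hub this gives $n\Phi_k(r)\le 2R_k^*$, and (2) yields the second claim. ∎

The factor $2$ cannot be lowered, see Lemma A.1.

## 4 Approximability of Pareto Optimal Solutions

It remains to compute a flower of small load. We will order the nodes once and obtain the petals by cutting this order.

A shortest tour is not a suitable order. Consider a star with center $r$, with $h$ leaves at distance $1$ and $h^2$ further nodes at the center. One shortest tour visits $h$ central nodes after each leaf. Cutting it into two petals always gives load $\Omega(h^3)$, whereas $\Phi_2(r)\le2h^2$. Since $\Phi_1(r)\ge 2h^3$, the example also shows that we cannot afford to waste a single petal.

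For $L\ge0$, let $\mu_r(L)$ be the smallest number of nodes missed by a closed walk through $r$ of length at most $L$. The walk that consists only of $r$ is allowed.

**Definition 4.1 (Good order and split).** Let $v_1,\dots,v_{n-1}$ be an order of $V\setminus\{r\}$, and let $y_i$ be the length of the cycle $r,v_1,\dots,v_i,r$. For $a,b\ge1$, the order is *$(a,b)$-good* if
$$|\{i: y_i>aL\}|\le b\,\mu_r(L)\qquad\text{for all }L\ge0.$$
A *split* of the order is a flower whose petals all have the form $r,v_i,v_{i+1},\dots,v_{i'},r$.

The definition does not mention $k$. The next lemma shows that a good order nevertheless serves every budget.

**Lemma 4.2.** *For every $k\ge1$, an $(a,b)$-good order has a split with at most $k$ petals and load at most $C(r)+2ab\,\Phi_k(r)$. A split of minimal load with at most $k$ petals can be computed in polynomial time.*

*Proof.* Let $t_i$ be the length of the path $r,v_1,\dots,v_i$, so that $y_i=t_i+d(v_i,r)$. Let $x_i:=t_i-d(r,v_i)$, which is known as the regret of this path [16]. By the triangle inequality, both $x_i$ and $y_i$ are nondecreasing in $i$, and $0\le x_i\le y_i$. Hence $s_i:=x_i+y_i$ is nondecreasing with $0\le s_i\le2y_i$.

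The petal $r,v_i,\dots,v_{i'},r$ has length $y_{i'}-x_i$. In particular $\operatorname{rt}(r,v_h)=y_h-x_h$. For $i\le h\le i'$ we obtain
$$y_{i'}-x_i=\operatorname{rt}(r,v_h)+(y_{i'}-y_h)+(x_h-x_i)\le\operatorname{rt}(r,v_h)+s_{i'}-s_i.\tag{4}$$

Now take a flower of load $\Phi_k(r)$ with $p\le k$ petals. Let $\ell_1\le\dots\le\ell_p$ be their lengths and $n_1,\dots,n_p$ their sizes. Put
$$\Lambda_j:=\ell_1+\dots+\ell_j,\qquad N_j:=n_j+\dots+n_p,$$
with $\ell_0=\Lambda_0=N_{p+1}=0$. The first $j$ petals form a closed walk through $r$, so $\mu_r(\Lambda_j)\le N_{j+1}$. As the order is good,
$$|\{i:s_i>2a\Lambda_j\}|\le|\{i:y_i>a\Lambda_j\}|\le bN_{j+1}\qquad(j=1,\dots,p).\tag{5}$$

Assign each position $i$ to the smallest $j\ge1$ with $s_i\le2a\Lambda_j$. Such an index exists by (5) for $j=p$. The positions assigned to $j$ form an interval $I_j$, and the nonempty intervals define a split $X$ with at most $k$ petals. On $I_j$ the values $s_i$ lie between $2a\Lambda_{j-1}$ and $2a\Lambda_j$, so they differ by at most $2a\ell_j$. Summing (4) over all nodes gives
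$$\Phi(X)\le C(r)+2a\sum_j|I_j|\,\ell_j .$$

Let $N'_j:=|I_j|+\dots+|I_p|$. Then $N_1'=N_1=n-1$, and $N'_j\le bN_j$ for $j\ge2$ by (5). Since the lengths are sorted, summation by parts yields
$$\sum_j|I_j|\,\ell_j=\sum_j(\ell_j-\ell_{j-1})N_j'\le b\sum_j(\ell_j-\ell_{j-1})N_j=b\,\Phi_k(r).$$

For the computation, let $T(i,p)$ be the minimal load needed to split $v_1,\dots,v_i$ into at most $p$ petals. We have $T(0,p)=0$, and $T(i,0)=\infty$ for $i>0$. All other values follow from
$$T(i,p)=\min_{0\le h<i}\big\{T(h,p-1)+(i-h)(y_i-x_{h+1})\big\}.\qquad∎$$

To find good orders we use the linear relaxation of ATSP. It minimizes $\sum_e d(e)f(e)$ over all circulations $f\ge0$ that send at least one unit out of every nonempty proper subset of the nodes. Let $\rho$ be a constant such that a tour of length at most $\rho$ times this minimum can be computed in polynomial time. By Traub and Vygen [6], every $\rho>22$ has this property. See [7] for a more recent improvement for ATSP.

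**Lemma 4.3.** *For every hub $r$, an $(8\rho,2)$-good order can be computed in polynomial time. If $d$ is symmetric, the same holds for an $(8,1)$-good order.*

*Proof.* Let $(a,b):=(2\rho,2)$, or $(a,b):=(2,1)$ in the symmetric case. For an integer $L\ge0$, Lemma A.2 computes a closed walk $W_L$ through $r$ that has length at most $aL$ and misses at most $b\mu_r(L)$ nodes.

Following [10], concatenate $W_0,W_1,W_2,W_4,\dots$, and stop at the first power of two that is at least $n\max_e d(e)$. The last walk misses no node, and the number of walks is polynomial in the input size. Order the nodes by their first visit. We show that this order is $(4a,b)$-good.

If $L<1$, then $\mu_r(L)=\mu_r(0)$ because the lengths are integral. All nodes $v_i$ on $W_0$ have $y_i=0$, so the condition holds.

If $L\ge1$, let $L'$ be the smallest power of two that is at least $L$, or the last value used if that is smaller. Then $L'\le2L$, and $W_{L'}$ misses at most $b\mu_r(L)$ nodes. For a node $v_i$ on $W_{L'}$, the cycle $r,v_1,\dots,v_i,r$ is a shortcut of the concatenation up to $W_{L'}$. Thus $y_i\le a(1+2+4+\dots+L')\le4aL$. ∎

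Set $\lambda:=32\rho$ in general and $\lambda:=16$ for symmetric $d$. Let $X_k(r)$ be a split of minimal load with at most $k$ petals of the order from Lemma 4.3. The two lemmas give
$$\Phi(X_k(r))\le C(r)+\lambda\,\Phi_k(r).\tag{6}$$

> **Algorithm 1: Ring Splitting**
>
> **Input:** A Metric DiNDP instance with surplus $k$
>
> **Output:** A network with at most $n-1+k$ edges
>
> 1. For every $r\in V$, compute the order of Lemma 4.3.
> 2. For every $r\in V$, compute $X_k(r)$ by Lemma 4.2.
> 3. Return the flower $X_k(r)$ of smallest load.

**Theorem 4.4.** *For every budget, Algorithm 1 computes in polynomial time a $(64\rho+2)$-approximation for Metric DiNDP, and a $34$-approximation if $d$ is symmetric. Its factor is also at most $2\lceil(n-1)/k\rceil$.*

*Proof.* Let $X$ be the output. By (2), (6), (1) and (3),
$$R(X)\le n\Phi(X)\le\sum_r\Phi(X_k(r))\le\sum_rC(r)+\lambda\sum_r\Phi_k(r)\le(2+2\lambda)R_k^*.$$
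For the last claim, cut the order into at most $k$ intervals of at most $g:=\lceil(n-1)/k\rceil$ nodes. The length of a petal is at most the sum of $\operatorname{rt}(r,v)$ over its nodes. Hence $\Phi(X_k(r))\le gC(r)$, and the same estimate gives $R(X)\le2gR_k^*$. ∎

At $\beta=2(n-1)$ we thus recover the factor $2$ of [4]. By Lemma 3.1 a), any constant-factor algorithm for all budgets includes one for ATSP.

The hub chosen by Algorithm 1 may depend on $k$. For at most another factor $2$, we can fix it to be the central node used in [4].

**Theorem 4.5.** *Let $r$ minimize $C(r)$. Then for all $k$,*
$$nC(r)\le2R_k^*\qquad\text{and}\qquad n\Phi_k(r)\le4R_k^*.\tag{7}$$
*Consequently, the splits $X_1(r),\dots,X_{n-1}(r)$ of one order approximate the entire Pareto frontier. For every strongly connected network $E'$, one of them has at most $|E'|$ edges and routing costs at most $(2+4\lambda)R(E')$.*

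*Proof.* The first inequality follows from (1). For the second, let $r'\ne r$ and take a flower with hub $r'$ and load $\Phi_k(r')$. Extend each petal to a closed walk from $r$ by the edges $(r,r')$ and $(r',r)$. Shortcut these walks to petals at $r$ on the same node sets as before, except that $r'$ takes the place of $r$ in the set that contained it. The sizes are unchanged and each length grows by at most $\operatorname{rt}(r,r')$. Therefore
$$\Phi_k(r)\le\Phi_k(r')+n\operatorname{rt}(r,r'),$$
which is also true for $r'=r$. Summing over $r'$ and using (3) gives $n\Phi_k(r)\le2R_k^*+nC(r)\le4R_k^*$.

Now (2), (6) and (7) imply $R(X_k(r))\le(2+4\lambda)R_k^*$. This covers all $E'$ with at most $2(n-1)$ edges. For larger $E'$ take $X_{n-1}(r)$. Its load is at most $C(r)$, so its routing costs are at most $2R(E)\le2R(E')$. ∎

## 5 Approximability by Nested Solutions

Budgets are often released in stages, and a provider may be unable to close a link once it has been opened. An *expansion plan* is a sequence of networks $E_1\subset E_2\subset\dots\subset E_{n-1}$ with $|E_k|\le n-1+k$. For the $k$-median problem, nested solutions can be within a constant factor for all $k$ [14]. We show that here this is possible only from a logarithmic surplus on. First we bound the effect of reducing the number of petals.

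**Lemma 5.1.** *For integers $1\le q\le k$ we have $\Phi_{2q-1}(r)\le\lceil k/q\rceil\,n^{1/q}\,\Phi_k(r)$.*

*Proof.* Take a flower of load $\Phi_k(r)$. Sort its petals into $q$ classes, where class $c$ holds the sizes in $[n^{(c-1)/q},n^{c/q})$. Divide each class into as few groups of at most $g:=\lceil k/q\rceil$ petals as possible. In total there are fewer than $k/g+q\le2q$ groups.

Concatenate and shortcut each group to one petal. Its length is at most the sum of the lengths $\ell_j$ in the group. Its size is at most $g\,n^{1/q}n_j$ for every member $j$ of the group. It therefore contributes at most $g\,n^{1/q}\sum_j n_j\ell_j$ to the load, where the sum runs over the group. ∎

**Theorem 5.2.**

a) *In polynomial time one can compute an expansion plan with*
$$R(E_k)\le\big(2+64\lambda\,n^{16/k}\big)R_k^*\qquad\text{for all }k.$$
*In particular, $E_k$ is a $(2+128\lambda)$-approximation for all $k\ge16\log_2n$.*

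b) *For all integers $q\ge1$ and $M\ge2$ there is a symmetric instance with $M^{6q}\le n\le3M^{6q}$ and the following property. If $E'\subset E''$ are $\alpha$-approximations for the surpluses $2q$ and $3q$, respectively, then*
$$\alpha\ge\frac M{45}\ge\frac1{45}\Big(\frac n3\Big)^{1/(6q)}.$$
*In particular, if $k_0(n)=o(\log n)$, then expansion plans cannot guarantee a constant factor for all $k\ge k_0(n)$, regardless of running time.*

*Proof.* a) Let $r$ minimize $C(r)$ and write $X_p:=X_p(r)$. The ring $X_1$ has $n$ edges, and $X_p$ has at most $2(p-1)$ edges outside this ring. Given $k$, let $q$ be the largest power of two with $8(q-1)\le k-1$, and set
$$E_k:=X_1\cup X_3\cup X_7\cup\dots\cup X_{2q-1}.$$
These sets are nested, and
$$|E_k|\le n+\sum_{q'\in\{1,2,4,\dots,q\}}4(q'-1)\le n+8(q-1)\le n-1+k.$$
The choice of $q$ gives $k/16<q\le k$. By (2), (6) and Lemma 5.1,
$$R(E_k)\le R(X_{2q-1})\le nC(r)+16\lambda\,n^{16/k}\cdot n\Phi_k(r).$$
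The claim follows from (7).

b) Let $J:=6q$. We place the nodes on the real line and let $d$ be their distance. A set $U$ of $M^J$ nodes lies at $0$. For $j=1,\dots,J$, a set $V_j$ of $M^j$ nodes lies at $M^{J-j}$. Then $M^J\le n\le3M^J$.

We will see that a good network cuts $\{1,\dots,J\}$ into nearly equal blocks. Equal subdivisions of different fineness cannot in general be nested, as in a classical problem of de Bruijn and Erdős [17].

*Upper bound on the optimum.* Let $t\in\{2,3\}$ and choose a hub in $U$. For $i=1,1+t,\dots,J-t+1$, form a petal that visits $V_i,\dots,V_{i+t-1}$ in this order. The last petal also visits the rest of $U$. The petal for $i$ has length $2M^{J-i}$ and size at most $3M^{i+t-1}$. By (2),
$$R^*_{J/t}\le18\,(J/t)\,M^{2J+t-1}.\tag{8}$$

*Lower bound for an arbitrary network.* Let $Y$ be a strongly connected network with at most $n-1+k$ edges. Let $Z(Y)$ be the set of all $i\in\{1,\dots,J\}$ such that $Y$ contains a directed cycle whose rightmost position is $M^{J-i}$.

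Choose one such cycle for each $i\in Z(Y)$. The cycle for $i$ has an edge incident to $V_i$, while the cycles for larger indices have none. Their incidence vectors are therefore linearly independent. They lie in the cycle space of $Y$, which has dimension $|Y|-n+1$. Hence $|Z(Y)|\le k$.

Let $u\in U$ and $v\in V_j$. A shortest round trip between them in $Y$ is a closed walk whose rightmost position is $M^{J-i}$ for some $i\le j$, so its length is at least $2M^{J-i}$. Decomposing it into directed cycles shows $i\in Z(Y)$. In particular $1\in Z(Y)$. Writing $z_Y(j)$ for the largest element of $Z(Y)$ that does not exceed $j$, we obtain
$$R(Y)\ge\sum_{j=1}^J|U|\,|V_j|\cdot2M^{J-z_Y(j)}=2M^{2J}\sum_{j=1}^JM^{\,j-z_Y(j)}.\tag{9}$$

*Comparison of the two networks.* Let $m_3$ count the indices $j$ with $j-z_{E'}(j)\ge3$, and let $m_2$ count those with $j-z_{E''}(j)\ge2$. The surpluses of $E'$ and $E''$ are $J/3$ and $J/2$. Thus (8) and (9) give $m_t\le9\alpha J/(tM)$ for $t\in\{2,3\}$, and so
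$$m_2+m_3\le\frac{15\,\alpha J}{2M}.$$

The elements of $Z(E')$ cut $\{1,\dots,J\}$ into blocks, each starting at one of them. Since $E'\subset E''$, we have $Z(E')\subset Z(E'')$. Consider a block of $h$ indices that contains $g\ge1$ elements of $Z(E'')$. If $g=1$, at least $h-2$ of its indices are counted by $m_2$. If $g\ge2$, at least $h-3$ are counted by $m_3$. In both cases the block contributes at least $h-g-1$. Summing over the blocks yields
$$m_2+m_3\ge J-|Z(E'')|-|Z(E')|\ge J-\frac J2-\frac J3=\frac J6 .$$
Together, the two bounds give $\alpha\ge M/45$.

For the last claim, given a constant $\alpha$, fix $M>45\alpha$ and let $q$ grow. Then $q=\Theta(\log n)$, so $2q\ge k_0(n)$ for large $q$. ∎

## A Appendix

**Lemma A.1.** *For every $\varepsilon>0$ there is a symmetric instance with $\beta<2(n-1)$ in which every flower has routing costs at least $2-\varepsilon$ times the optimum.*

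*Proof.* Take $c\ge4$ clusters of $h:=c+1$ nodes each. Lengths are $0$ within a cluster and $1$ between clusters. Let $\beta:=n+c(c-1)=2c^2<2(n-1)$. A cycle in each cluster, together with one edge for each ordered pair of clusters, has routing costs $c(c-1)h^2$.

Let $X$ be any flower and let $u$ be a node outside the cluster of the hub. If the petal of $u$ has length at least $4$, then $\operatorname{rt}_X(u,v)\ge4$ for all $v\ne u$. Otherwise this petal meets at most three clusters, including that of the hub. Every node $v$ of the remaining clusters lies on another petal. Both petals have length at least $2$, so again $\operatorname{rt}_X(u,v)\ge4$.

By (1) we get $R(X)\ge2(c-1)(c-3)h^2$. The ratio is thus at least $2(c-3)/c$, which tends to $2$. ∎

The last lemma is a standard application of the threshold rounding of [18]. Besides the definition of $\rho$, it uses two known results.

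* **Splitting off** [19, 20]. Consider a directed multigraph in which every node has equal in- and out-degree, and let $z$ be a node. The edges at $z$ can be grouped into pairs $(u,z),(z,v)$ so that replacing each pair by $(u,v)$ preserves the maximal number of edge-disjoint paths between any two nodes other than $z$.
* **Tours with a quota** [21]. For symmetric metric lengths and a given number $h$, one can compute in polynomial time a closed walk that visits at least $h$ nodes and is at most twice as long as a shortest such walk.

**Lemma A.2.** *Given $r$ and an integer $L\ge0$, one can compute in polynomial time a closed walk through $r$ that has length at most $2\rho L$ and misses at most $2\mu_r(L)$ nodes. If $d$ is symmetric, one can achieve length at most $2L$ with at most $\mu_r(L)$ missed nodes.*

*Proof.* Let $\delta^+(U)$ denote the edges leaving $U$. Minimize $\sum_{v\ne r}z_v$ over all $z\ge0$ and all circulations $f\ge0$ with
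$$\sum_ed(e)f(e)\le L\qquad\text{and}\qquad f(\delta^+(U))\ge1-z_v\quad\text{for all }v\in U\subset V\setminus\{r\}.$$
This program is solvable in polynomial time, since its constraints can be separated by minimum cut computations. A walk attaining $\mu_r(L)$ gives a feasible solution, so the optimum is at most $\mu_r(L)$.

Take a rational optimal solution and let $S:=\{r\}\cup\{v:z_v\le1/2\}$. Then $|V\setminus S|\le2\mu_r(L)$. If $S=\{r\}$, we return the trivial walk.

Otherwise let $U$ be any set that separates two nodes of $S$. Either $U$ or its complement avoids $r$ and contains a node of $S$. As $f$ is a circulation, it follows that $2f(\delta^+(U))\ge1$. Scale $2f$ to an integral multigraph, split off all nodes outside $S$, discard loops and scale back. The length does not increase, by the triangle inequality. We obtain a feasible solution of the ATSP relaxation on $S$ of value at most $2L$, which is needed only for the analysis. The ATSP algorithm applied to $S$ therefore returns a tour of length at most $2\rho L$.

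In the symmetric case, add $n$ copies of $r$ at distance $0$ and apply the quota algorithm with quota $n+h$, for $h=1,\dots,n$. Each resulting walk must visit $r$ or a copy of it. It thus gives a closed walk through $r$ on at least $h$ original nodes, at most twice as long as a shortest one. Among the walks of length at most $2L$, return one with the most nodes. The walk for $h=n-\mu_r(L)$ is among these candidates. ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\beta$, $k$ | Budget and surplus, $\beta=n-1+k$ |
| $d$ | Edge lengths |
| $R$, $R_k^*$ | Routing costs, and their minimum for surplus $k$ |
| $\operatorname{rt}$, $\operatorname{rt}_{E'}$ | Round trip distance in $G$ and in $E'$ |
| $C(r)$ | Sum of all round trip distances from $r$ in $G$ |
| $\Phi(X)$ | Load of the flower $X$ |
| $\Phi_k(r)$ | Minimal load with hub $r$ and at most $k$ petals |
| $\mu_r(L)$ | Fewest nodes missed by a closed walk through $r$ of length at most $L$ |
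| $X_k(r)$ | Best split with at most $k$ petals of the order computed for $r$ |
| $\rho$ | ATSP factor relative to the linear relaxation |
| $\lambda$ | $32\rho$ in general, $16$ for symmetric lengths |
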